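\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
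\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sampling of Short Pulses at Twice the\\ Occupied Time-Frequency Area}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sampling of analog signals made of $N$ pulses of width $W$, whose spectrum is concentrated on $S$ bands of width $\Om_W$. The pulse shapes, the pulse positions and the band positions are all unknown. The Gabor scheme of Matusiak and Eldar uses more than eight times the occupied area $NSW\Om_W$, and its stability guarantee costs two further logarithmic factors. We construct a system that uses $(2+\eta)NSW\Om_W$ samples, for any $\eta>0$, plus two additive terms that account for the band edges and for the unknown positions. One set of waveforms serves all signals, recovery takes polynomial time, and the noise gain depends only on $\eta$. No logarithm of the duration or of the total bandwidth multiplies $NS$, even when $W\Om_W$ is bounded. For general multipulse signals of essential bandwidth $\Om$ the leading term is $(2+\eta)NW\Om$, and the out-of-band energy enters the error with constant one. We prove that the factor two is optimal, and that the position term is optimal up to a factor of order $\min(N,S)^\eta$.
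\end{abstract}

\section{Introduction}

A signal of duration $\beta$ and essential bandwidth $\Om$ has about $\beta\Om$ degrees of freedom \cite{LP62}, and a Nyquist sampler acquires all of them. Radar returns and multicarrier bursts typically have far fewer. If the signal is confined to $N$ pulses of width $W$ and to $S$ bands of width $\Om_W$, then it occupies a region of area $NSW\Om_W$ in the time-frequency plane. We ask how close to this area the number of samples can be brought when the position of the region is unknown, and when recovery has to be both stable and computationally efficient.

The first stable scheme for this problem is due to Matusiak and Eldar \cite{ME12}. They expand the signal in a Gabor frame with redundancy parameter $\mu\in(0,1)$ and mix the coefficients separately in time and in frequency. Their count is about $4\mu^{-1}NW\Om'$ for multipulse signals and about $8\mu^{-1}NSW\Om_W'$ for signals that are also multiband, where the prime indicates that the bandwidth of the window has been added. To guarantee stable recovery they use matrices with the restricted isometry property (RIP). This multiplies the first count by one logarithm and the second by two.

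Structured compressed sensing (CS) removes part of this loss. Block-sparse methods \cite{EM09}, \cite{BCDH10} and hierarchical methods \cite{RKFWE} pay one logarithm for each of the $NS$ tiles in which a pulse meets a band. Yet only $N+S$ positions are unknown. The theory of unions of subspaces \cite{LD08}, \cite{BD09} shows that it suffices to pay for these, but it relies on a search over all supports. The usual route to an efficient algorithm is blocked, because projection onto the matrices with few nonzero rows and columns is NP-hard \cite{FGJR}. Moreover, the RIP guarantees in these works do not give the sharp leading constant.

In this paper we show that twice the occupied area is the correct leading term for stable recovery in polynomial time. The unknown positions cost an additive term that is nearly one logarithm per pulse and one per band. The core of the result is a statement about matrices: all $n\times n$ matrices supported on an unknown $s\times s$ submatrix can be recovered in polynomial time, with constant noise gain, from
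\[
(2+\eta)s^2+C_\eta\, s^{1+\eta}\log(en/s)
\]
measurements. To our knowledge, earlier efficient methods with constant noise gain for all such matrices use at least of order $s^2\log(en/s)$ measurements.

Our system keeps the modulate-and-integrate architecture of \cite{ME12}, but its waveforms do not separate into a time factor and a frequency factor. The channels form two banks. The first bank contains almost all of them and determines all but a small fraction of the relevant Gabor coefficients. The second bank corrects the remaining ones. Both are designed so that the bands can be located before the pulses, which avoids the hard projection.

Section~\ref{sec:problem} states the problem and the results. Section~\ref{sec:gabor} reduces the problem to a finite one using Gabor frames, and Section~\ref{sec:sampling} presents the sampling system and the recovery method. Lower bounds are derived in Section~\ref{sec:lower}, and Section~\ref{sec:related} discusses earlier work. The longer proofs are collected in the appendices.

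\section{Problem Formulation and Main Results}\label{sec:problem}

\subsection{Notation}

We write $\widehat f(\om)=\int f(t)e^{-2\pi i\om t}dt$, $T_xf(t)=f(t-x)$, $M_\om f(t)=e^{2\pi i\om t}f(t)$ and $[K]=\{1,\dots,K\}$. The symbol $\norm{\cdot}$ denotes the $L_2$ norm of a function, the Euclidean norm of a vector or array, and the operator norm of a linear map. The Frobenius norm of a linear map is $\norm{\cdot}_F$. The constants $C,c>0$ may change from line to line. Running times count arithmetic operations and comparisons on real numbers.

Gabor coefficients will be stored in arrays indexed by $[K]\times[L]\times[d]$. Fixing the first index gives a \emph{row}, and fixing the second gives a \emph{column}. A set $I\times J\times[d]$ is a \emph{rectangle} of size $\abs I\times\abs J$. For a set $\Gamma$ of entries or of columns, $\bX_\Gamma$ agrees with $\bX$ on $\Gamma$ and vanishes elsewhere. Let $\Sigma(N,S)$ be the set of arrays with at most $N$ nonzero rows and at most $S$ nonzero columns. Deviations from this model are measured by the norm
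\[
\norm{\bE}_*=\min\Big\{\sum_i\norm{\bE_i}\;:\;\bE=\sum_i\bE_i,\ \bE_i\in\Sigma(N,S)\Big\}.
\]
We have $\norm\bE\le\norm\bE_*$ and $\norm\bE_1\le\sqrt{NSd}\,\norm\bE_*$. The sum of the norms of the columns is denoted by $\norm\bE_{2,1}$. If $\bE$ has at most $N$ nonzero rows, then $\norm\bE_*\le\norm\bE_{2,1}$.

\subsection{Problem Formulation}

Fix positive integers $N,S$ and positive numbers $W,\beta,\Om_W,\Om$ with $NW\le\beta$ and $S\Om_W\le\Om$. A \emph{multipulse signal} is a complex valued $f\in L_2(\R)$ supported on a union of $N$ subintervals of $[-\beta/2,\beta/2]$, each of length at most $W$. The intervals may overlap.

An \emph{$S$-band set} is a measurable set that can be covered by $S$ intervals of length $\Om_W$. To each $f$ we attach the smallest numbers $\epsilon_\Om,\epsilon_S\ge0$ for which
\begin{equation}\label{eq:eps}
\norm{\widehat f}_{L_2(\abs\om>\Om/2)}\le\epsilon_\Om\norm f,\qquad
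\inf\sum_{i\ge1}\norm{\widehat f}_{L_2(F_i)}\le\epsilon_S\norm f .
\end{equation}
The infimum runs over finite partitions of $[-\Om/2,\Om/2]$ into $S$-band sets $F_0,F_1,\dots$. The set $F_0$, which is left out of the sum, represents the occupied bands. Thus $\epsilon_S$ is an analog counterpart of the mixed norm of the discarded columns in the error bound of \cite[Sec.~V]{ME12}. General multipulse signals correspond to $S=1$ and $\Om_W=\Om$, in which case $\epsilon_S=0$.

The input to the sampler is $f+h$, where $h\in L_2([-\beta/2,\beta/2])$ is an arbitrary modeling error. The samples are
\begin{equation}\label{eq:samples}
y_j=\int_{-\beta/2}^{\beta/2}\big(f(t)+h(t)\big)\phi_j(t)\,dt+n_j,\qquad j\in[m],
\end{equation}
where the waveforms $\phi_j$ are fixed in advance and $\bn=(n_j)\in\CC^m$ is arbitrary noise. To make the noise gain meaningful we limit the total energy $\sum_j\norm{\phi_j}^2$ to about $\beta\Om$, which is the energy of a Nyquist-rate sampler with orthonormal waveforms.

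The number of samples is governed by the occupied area $\cD$ and by the information $\cH$ needed to specify the positions:
\[
\cD=NSW\Om_W,\qquad \cH=N\lambda_t+S\lambda_f,\qquad
\lambda_t=\log\frac{e\beta}{NW},\quad \lambda_f=\log\frac{e\Om}{S\Om_W}.
\]

\subsection{Main Results}

For a tolerance $\epsilon_B\in(0,1)$ put $B=W^{-1}\log^2(e/\epsilon_B)$ and $\Om'=\Om+B$. Up to a constant, $B$ is the essential bandwidth of our window.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$, with the following property. For all values of the parameters above there are waveforms $\phi_1,\dots,\phi_m$ with $\sum_j\norm{\phi_j}^2\le\beta\Om'$ and
\begin{equation}\label{eq:count}
m\le(2+\eta)\cD+C\,NSWB+C\min(N,S)^\eta\,\cH,
\end{equation}
and an algorithm that maps the samples \eqref{eq:samples} to a finite Gabor series $\widetilde f$, such that
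\begin{equation}\label{eq:error}
\norm{f-\widetilde f}\le(\epsilon_\Om+\epsilon_B+C\epsilon_S)\norm f+C\sqrt{\beta\Om/\cD}\,\norm h+C\norm\bn
\end{equation}
for all multipulse signals $f$, all $h$ and all $\bn$. The waveforms come from a random construction that succeeds with probability at least $0.95$. For fixed $\eta$, the running time is polynomial in $\beta\Om'$. The algorithm does not need to know $\epsilon_\Om$, $\epsilon_S$, $\norm h$ or $\norm\bn$.
\end{theorem}

For general multipulse signals, and $h=0$, the theorem reads
\[
m\le(2+\eta)NW\Om+CN\Big(\log^2\frac e{\epsilon_B}+\log\frac{e\beta}{NW}\Big),\qquad
\norm{f-\widetilde f}\le(\epsilon_\Om+\epsilon_B)\norm f+C\norm\bn .
\]
The corresponding guarantee in \cite{ME12} uses of order $\mu^{-1}NW\Om'\lambda_t$ samples, and has a frame dependent constant in front of $\epsilon_\Om+\epsilon_B$.

For general $S$, apply the theorem with $\eta'=\eta/(1+\eta)$ and use Young's inequality $x^{\eta'}\lambda\le x+\lambda^{1+\eta}$. Since $WB\ge1$, this gives
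\begin{equation}\label{eq:count2}
m\le(2+\eta)\cD+C\big(NSWB+N\lambda_t^{1+\eta}+S\lambda_f^{1+\eta}\big).
\end{equation}
Hence $m\le(2+2\eta)\cD$ as soon as the three numbers
\[
W\Om_W,\qquad SW\Om_W/\lambda_t^{1+\eta},\qquad NW\Om_W/\lambda_f^{1+\eta}
\]
exceed a constant depending on $\eta$ and $\epsilon_B$. In particular, the time-bandwidth product $W\Om_W$ of a tile need not grow with $\beta$ or $\Om$.

The next theorem applies to all waveforms and to all reconstruction methods, whatever their running time.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $\epsilon\in(0,1)$, $\kappa>0$, $\beta\ge2NW$ and $W\Om_W\ge C\log^2(e/\epsilon)$. Suppose that $\sum_j\norm{\phi_j}^2\le\beta\Om$, and that some reconstruction map achieves $\norm{f-\widetilde f}\le\norm f/5$ whenever $f$ is multipulse, $\epsilon_\Om+\epsilon_S\le\epsilon$, $h=0$ and $\norm\bn\le\norm f/\kappa$. Then
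\[
m\ge\max\Big\{(2-\eta)\cD,\ \frac{\cH}{100\log(2+\kappa)}\Big\}.
\]
\end{theorem}

After rescaling by a constant, the system of Theorem~\ref{thm:main} with $\epsilon_B=1/10$ meets these hypotheses, with $\epsilon$ and $\kappa$ depending only on $\eta$. The factor two in \eqref{eq:count} is therefore optimal. The last term of \eqref{eq:count} has the optimal order when $\min(N,S)$ is bounded, which includes general multipulse signals. Otherwise a gap of order $\min(N,S)^\eta$ remains in that term.

\section{Gabor Coefficients of Multipulse Signals}\label{sec:gabor}

We first pass from signals to arrays. To preserve the leading constant we use a frame of redundancy close to one, and a window much shorter than a pulse.

\subsection{The Gabor Frame}

Fix $\mu\in[1/2,1)$. Let $g_0(t)=\exp(-1/(1-4t^2))$ for $\abs t<1/2$ and $g_0(t)=0$ elsewhere, and set
\[
g(t)=g_0(t)\Big(\sum_{k\in\Z}g_0(t-\mu k)^2\Big)^{-1/2}.
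\]
Then $\sum_kg(t-\mu k)^2=1$. Consequently $\{M_lT_{\mu k}g\}_{k,l\in\Z}$ is a tight frame with bound one \cite{DGM86}, and $\{\mu^{-1/2}M_{l/\mu}T_kg\}_{k,l\in\Z}$ is an orthonormal system. The function $g_0$ belongs to the Gevrey class of order two, which is closed under products and under composition with analytic functions. Thus $g$ is a compactly supported member of this class, and so $\abs{\widehat g(\om)}\le Ce^{-c\sqrt{\abs\om}}$ \cite{Ro93}.

\begin{lemma}\label{lem:leak}
There is a function $\rho(x)=Ce^{-c\sqrt x}$, with $C,c$ depending only on $\mu$, such that the following holds. Let $(a,b)$ be $(\mu,1)$ or $(1,1/\mu)$, and let $\mathcal L\subseteq\Z$. If $\varphi\in L_2(\R)$ and $\widehat\varphi$ vanishes at distance less than $x$ from $b\mathcal L$, then
\[
\sum_{k\in\Z}\sum_{l\in\mathcal L}\abs{\inner\varphi{M_{bl}T_{ak}g}}^2\le\rho(x)^2\norm\varphi^2 .
\]
\end{lemma}

\begin{proof}
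The sums $\sum_j\abs{\widehat g(\om+j/a)}$ are bounded uniformly in $\om$. Parseval's identity for Fourier series and the Cauchy--Schwarz inequality therefore give
\[
\sum_k\abs{\inner\varphi{M_{bl}T_{ak}g}}^2
=\frac1a\int_0^{1/a}\Big|\sum_j\widehat\varphi(\om+j/a)\overline{\widehat g(\om+j/a-bl)}\Big|^2d\om
\le C\int\abs{\widehat\varphi(\om)}^2\abs{\widehat g(\om-bl)}\,d\om .
\]
Now sum over $l\in\mathcal L$ and use $\sum_{l:\abs{\om-bl}\ge x}\abs{\widehat g(\om-bl)}\le Ce^{-c\sqrt x}$.
\end{proof}

\subsection{Truncated Gabor Series}

\begin{proposition}\label{prop:gabor}
Let $\xi\in(0,1]$ and $\epsilon_B\in(0,1)$. There are a finite subfamily $(g_x)$ of a tight Gabor frame with bound one, indexed by $x\in[K]\times[L]\times[d]$ after padding with zero functions, and positive integers $N_1\le K$, $S_1\le L$, with the following properties. Here $\bZ(f)=(\inner f{g_x})_x$, the norm $\norm\cdot_*$ refers to $\Sigma(N_1,S_1)$, and $C$ depends only on $\xi$.
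\begin{itemize}
\item[(i)] $N_1\le CN$, $S_1\le CS$, $K\le C\beta/W$, $L\le C\Om/\Om_W$, $KLd\le C\beta\Om'$, and
\[
N_1S_1d\le(1+41\xi)\cD+CNSWB.
\]
\item[(ii)] Every multipulse signal satisfies $\norm{f-\sum_x\inner f{g_x}g_x}\le(\epsilon_\Om+\epsilon_B)\norm f$.
\item[(iii)] For every multipulse signal, $\bZ(f)=\bX+\bE$ with $\bX\in\Sigma(N_1,S_1)$, $\norm\bX\le\norm f$ and $\norm\bE_*\le(\epsilon_B+C\epsilon_S)\norm f$.
\item[(iv)] Every $h\in L_2(\R)$ satisfies $\norm{\bZ(h)}_*\le C\sqrt{\beta\Om/\cD}\,\norm h$.
\end{itemize}
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{app:gabor}.
\end{proof}

Part (ii) is a tight-frame version of \cite[Thm.~III.1]{ME12}. A row of the array corresponds to one time shift, and a column to $d$ consecutive modulations.

\section{Sampling of Time-Frequency Sparse Signals}\label{sec:sampling}

It remains to measure arrays that are close to $\Sigma(N,S)$. Let $N\le K$, $S\le L$ and $d$ be arbitrary positive integers, and put
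\[
D=NSd,\qquad H=N\log(eK/N)+S\log(eL/S).
\]
Then $H\ge N+S\ge2$, and there are at most $e^H$ rectangles of size $N\times S$.

\begin{theorem}\label{thm:discrete}
For every $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$, and a random real matrix $\bPhi$ with at most
\[
(2+\eta)D+C\min(N,S)^\eta H
\]
rows, such that the following holds with probability at least $1-2e^{-2H}$. We have $\norm\bPhi_F^2\le CKLd$. For all $\bX\in\Sigma(N,S)$, all $\bE$, all $\bn$ and all $\zeta\in(0,1)$, an array $\widetilde\bX$ with
\begin{equation}\label{eq:discrete}
\norm{\bX-\widetilde\bX}\le C\nu+\zeta\norm\bX,\qquad \nu=\norm\bE_*+\norm\bn,
\end{equation}
can be computed from $\bPhi(\bX+\bE)+\bn$ in time polynomial in $KLd$ and $\log(1/\zeta)$.
\end{theorem}

Since $\bPhi$ is real, the real and imaginary parts can be recovered separately. In proving the theorem we therefore take all arrays to be real.

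\subsection{Sampling System}\label{sec:system}

\emph{First bank.} Given $\eta_1,\gamma\in(0,1/4]$, let $\Lambda=\lceil100/\gamma^2\rceil$, and let $\ell$ be the least integer with $\Lambda^3e^{-\eta_1^2\ell/3}\le\gamma^2/4$. Put
\[
P=\Lambda Nd,\qquad G=\lceil D/\ell\rceil,\qquad Q=\Lambda^3\ell,\qquad \ell'=\lfloor(1+\eta_1)\ell\rfloor .
\]
We use $GQ$ \emph{cells}, arranged in $G$ \emph{groups} of $Q$ cells each. Entries are assigned to cells in two steps:
\[
[K]\times[L]\times[d]\ \xrightarrow{\ \pi_1\ }\ [P]\times[L]\ \xrightarrow{\ \pi_2\ }\ [G]\times[Q].
\]
The map $\pi_1$ preserves the column index and chooses the first coordinate uniformly at random. The map $\pi_2$ chooses a uniformly random cell. All choices are independent, and we write $\pi=\pi_2\circ\pi_1$. The first step confines each column to at most $P$ cells, however large $K$ is.

Let $\bF$ be a $2\ell'\times Q$ Vandermonde matrix with nodes $1,\dots,Q$ and columns scaled to unit norm. Any $2\ell'$ of its columns are independent. Hence $\norm{\bF\bv}\ge\sigma\norm\bv$ for all $2\ell'$-sparse $\bv$, where $\sigma>0$ depends only on $\eta_1$ and $\gamma$. Given $\bX$, let $w_z=\sum_{\pi(x)=z}X_x$ be the content of cell $z$, and let $\bw_\alpha\in\R^Q$ list the contents of group $\alpha$. We set
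\[
\bPhi_1\bX=(\bF\bw_\alpha)_{\alpha\in[G]} .
\]
The matrix $\bPhi_1$ has unit columns and at most $2(1+\eta_1)(D+\ell)$ rows.

\emph{Second bank.} Let $r\ge1$ be an integer and let $\theta\in(0,1]$. Exchanging the roles of rows and columns in this bank if necessary, assume that $S\le N$. For $j=0,\dots,r$ put
\begin{equation}\label{eq:levels}
u_j=\lceil\theta S^{1-j/r}\rceil,\qquad
t_j=\begin{cases}2S,&j=0,\\3u_{j-1},&j\ge1,\end{cases}\qquad
p_j=\Big\lceil C_0\Big(\frac{\theta D}{t_j}+\frac H{u_j}\Big)\Big\rceil,
\end{equation}
and let
\begin{equation}\label{eq:M}
M=\big\lceil C_1\big(\theta D+(\theta^{-1}+S^{1/r})H\big)\big\rceil .
\end{equation}
The constants $C_0$ and then $C_1$ are chosen large, depending only on $r$.

Call a matrix with $p$ rows \emph{Gaussian} if its entries are independent $\mathcal N(0,1/p)$ variables. At level $j$, the map $\bA_j$ multiplies each column $l$ of the array by its own $p_j\times Kd$ Gaussian matrix $\bA_{j,l}$. The resulting $p_j\times L$ array is mapped to $\R^M$ by a Gaussian matrix $\bB_j$. Finally, $\bG$ is an $M\times KLd$ Gaussian matrix. All these matrices are independent. The second bank is
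\[
\bPhi_2\bX=(\bB_0\bA_0\bX,\dots,\bB_r\bA_r\bX,\ \bG\bX),
\]
and it has $(r+2)M$ rows.

\subsection{Signal Recovery}\label{sec:recovery}

Let $\by_\alpha$ be the samples of group $\alpha$. The first bank is decoded in four steps.
\begin{enumerate}
\item In each group, find an $\ell'$-sparse vector $\widehat\bw_\alpha$ minimizing $\norm{\by_\alpha-\bF\widehat\bw_\alpha}$. This is a search of constant size.
\item Score column $l$ by the $\lceil\gamma Nd\rceil$th largest of the numbers $\abs{\widehat w_{\pi_2(u,l)}}$, $u\in[P]$. Let $J'$ consist of the $\min(2S,L)$ columns with the highest scores.
\item Score row $k$ by the $\lceil\gamma Sd\rceil$th largest of the numbers $\abs{\widehat w_{\pi(k,l,i)}}$, $l\in J'$, $i\in[d]$. Let $I'$ consist of the $\min(2N,K)$ rows with the highest scores.
\item Put $X^0_x=\widehat w_{\pi(x)}$ for $x\in I'\times J'\times[d]$, and $X^0_x=0$ otherwise.
\end{enumerate}
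The result is accurate except on a small fraction of the entries.

\begin{proposition}\label{prop:first}
There are $c_0,C>0$, depending only on $\eta_1$ and $\gamma$, such that if $H\le c_0D$, then the following holds with probability at least $1-e^{-2H}$. For all $\bX\in\Sigma(N,S)$, $\bE$ and $\bn$, the array $\bX^0$ computed from $\bPhi_1(\bX+\bE)+\bn$ satisfies $\bX-\bX^0=\bX^1+\bE^1$, where $\bX^1\in\Sigma(3N,3S)$ has at most $3\gamma D$ nonzero entries, and
\[
\norm{\bE^1}_*\le C\nu,\qquad \norm{\bX^1}\le CD(\norm\bX+\nu).
\]
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{app:first}.
\end{proof}

The second bank recovers arrays such as $\bX^1$. Level $0$ locates the significant columns, apart from a few on which the matrices $\bA_{0,l}$ fail. Each further level handles the failures of the previous one, and the last level has none. Once the columns are known, the rows and the values are found from $\bG$.

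\begin{proposition}\label{prop:second}
There is a constant $C$, depending only on $r$ and $\theta$, such that the following holds with probability at least $1-e^{-2H}$. We have $\norm{\bPhi_2}_F^2\le CKLd$. For all $\bX\in\Sigma(N,S)$ with at most $\theta^3D$ nonzero entries, and all $\bE$, $\bn$ and $\zeta\in(0,1)$, an array satisfying \eqref{eq:discrete} can be computed from $\bPhi_2(\bX+\bE)+\bn$ in time polynomial in $KLd$ and $\log(1/\zeta)$.
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{app:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Let $r=\lceil1/\eta\rceil$. Since $C_1$ depends only on $r$, we can choose $\theta\in(0,1]$ with $9(r+2)C_1\theta\le\eta/2$. Put $\eta_1=\eta/4$ and $\gamma=\theta^3/4$, and let $c_0$ be given by Proposition~\ref{prop:first}.

If $H>c_0D$, we use the second bank alone, with $1$ in place of $\theta$. It recovers all of $\Sigma(N,S)$, and by \eqref{eq:M} it has at most $C\min(N,S)^\eta H$ rows.

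If $H\le c_0D$, we stack $\bPhi_1$ with the matrix $\bPhi_2$ built for $N_2=\min(3N,K)$ and $S_2=\min(3S,L)$. The corresponding parameters satisfy $D\le D_2\le9D$ and $H\le H_2\le3H$, and the corresponding norm is at most $\norm\cdot_*$. The number of rows is at most
\[
(2+\eta/2)D+(\eta/2)D+C\min(N,S)^\eta H .
\]
Both propositions hold with probability at least $1-2e^{-2H}$, and then $\norm\bPhi_F^2\le CKLd$.

We compute $\bX^0$ from the first bank and subtract $\bPhi_2\bX^0$ from the samples of the second. What remains is $\bPhi_2(\bX^1+\bE^1+\bE)$ plus noise of norm at most $\norm\bn$. As $3\gamma D\le\theta^3D_2$, Proposition~\ref{prop:second} with accuracy $\zeta'$ gives $\widetilde\bX^1$ with
\[
\norm{\bX^1-\widetilde\bX^1}\le C\nu+\zeta'CD(\norm\bX+\nu).
\]
Taking $\zeta'=\zeta/(CD)$ and $\widetilde\bX=\bX^0+\widetilde\bX^1$ proves \eqref{eq:discrete}.
\end{proof}

\subsection{Analog Waveforms and Noisy Measurements}

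\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:gabor} with $\xi=\eta/250$ and tolerance $\epsilon'=\epsilon_B/C'$, where $C'\ge1$ depends only on $\eta$ and is fixed below. Replacing $\epsilon_B$ by $\epsilon'$ changes $B$ by at most a constant factor. Let $\bPhi$ be given by Theorem~\ref{thm:discrete} for $\Sigma(N_1,S_1)$, with $\eta/2$ in place of $\eta$. The success probability is at least $1-2e^{-4}>0.95$.

The function $x\log(ey/x)$ increases in $y$, and in $x$ for $x\le y$. Part (i) of the proposition therefore gives $H\le C\cH$. Since $(2+\eta/2)(1+41\xi)\le2+\eta$, the number of rows obeys \eqref{eq:count}. Define
\[
\phi_j=c\sum_x\Phi_{jx}\overline{g_x}.
\]
The synthesis operator of the frame has norm one, so $\sum_j\norm{\phi_j}^2\le c^2\norm\bPhi_F^2\le\beta\Om'$ for a suitable $c=c(\eta)$. With $\bX$ and $\bE$ as in part (iii), the samples satisfy
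\[
\by/c=\bPhi\big(\bX+\bE+\bZ(h)\big)+\bn/c .
\]
Compute $\widetilde\bX$ with $\zeta=\epsilon'$, and put $\widetilde f=\sum_x\widetilde X_xg_x$. Parts (ii)--(iv) give
\begin{align*}
\norm{f-\widetilde f}&\le(\epsilon_\Om+\epsilon')\norm f+\norm\bE+\norm{\bX-\widetilde\bX}\\
&\le(\epsilon_\Om+C''\epsilon'+C\epsilon_S)\norm f+C\sqrt{\beta\Om/\cD}\,\norm h+C\norm\bn ,
\end{align*}
where $C''\ge1$ does not depend on $C'$. The choice $C'=C''$ yields \eqref{eq:error}. The running time is polynomial in $\beta\Om'$, because both $KLd$ and $\log(1/\epsilon')$ are at most $C\beta\Om'$.
\end{proof}

\section{The Minimal Number of Samples}\label{sec:lower}

\subsection{Lower Bounds}

We use a packing argument of a kind familiar from sparse recovery \cite{DIPW10}.

\begin{lemma}\label{lem:packing}
Let $1\le N\le K$, and let $\bA\in\CC^{m\times K}$ have mean squared column norm at most $8$. Suppose that $\norm{\bA(\bx-\bx')}\ge2/\kappa$ for all $N$-sparse unit vectors with $\norm{\bx-\bx'}\ge1/2$. Then $50m\log(2+\kappa)\ge N\log(eK/N)$.
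\end{lemma}

\begin{proof}
Let $v=\lfloor K/N\rfloor$, and split the $Nv$ shortest columns into $N$ classes of size $v$. Consider the $(2v)^N$ vectors that have exactly one nonzero entry, equal to $\pm N^{-1/2}$, in each class. The mean of $\norm{\bA\bx}^2$ over these vectors is at most $8$, so at least half of them satisfy $\norm{\bA\bx}\le4$.

The number of vectors that differ from a given one in at most $N/8$ classes is at most $2^{0.55N}(2v)^{N/8}\le(2v)^{0.7N}$. Greedy selection thus gives at least $\frac12(2v)^{0.3N}$ vectors with $\norm{\bA\bx}\le4$ and mutual distances at least $1/2$. The open balls of radius $1/\kappa$ around their images are disjoint. Comparing volumes in $\R^{2m}$, we obtain
\[
\tfrac12(2v)^{0.3N}\le(1+4\kappa)^{2m}.
\]
The claim follows from $(2v)^3\ge eK/N$, $1+4\kappa\le(2+\kappa)^2$ and $m\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
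By a unitary dilation we may assume $W=1$. Let $\mu=1-\eta/4$ and $R=C_2\log^2(e/\epsilon)$, with $C_2$ large depending on $\eta$. Choose $K=\lfloor\beta\rfloor$ consecutive unit intervals in $[-\beta/2,\beta/2]$, and $L=\lfloor\Om/\Om_W\rfloor$ consecutive bands of width $\Om_W$ in $[-\Om/2,\Om/2]$. In each band choose $d=\lfloor\mu(\Om_W-2R)\rfloor$ points of $\mu^{-1}\Z$ at distance at least $R$ from its ends. If the constant in the theorem is large enough, then $\Om_W\ge1$ and $d\ge(1-\eta/2)\Om_W$. In particular, $KLd\ge\beta\Om/8$.

Shifting $\mu^{-1/2}g$ to these intervals and frequencies gives an orthonormal family $(\psi_x)$ indexed by $[K]\times[L]\times[d]$. For $\bX\in\Sigma(N,S)$, the function $f=\sum_xX_x\psi_x$ is multipulse. Let $F_0$ be a union of $S$ of the bands containing all frequencies used by $f$. For an integer $s\ge0$, the set
\[
\{\om:\ s\Om_W<\operatorname{dist}(\om,F_0)\le(s+1)\Om_W\}
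\]
is a union of two $S$-band sets, and lies at distance at least $R+s$ from those frequencies. By Lemma~\ref{lem:leak} and duality, the norm of $\widehat f$ on this set is at most $\mu^{-1/2}\rho(R+s)\norm f$. Hence $\epsilon_\Om+\epsilon_S\le C\sum_{s\ge0}\rho(R+s)\le\epsilon$, and the hypothesis applies to all these signals.

Since $K\ge2N$, there are two disjoint $N\times S$ rectangles. If $m<2NSd$, then there are signals $f_1,f_2$ built on these two rectangles, not both zero, with the same noiseless samples. This forces $\norm{f_1-f_2}\le(\norm{f_1}+\norm{f_2})/5$, which is impossible for orthogonal functions. Thus $m\ge2NSd\ge(2-\eta)\cD$.

By Bessel's inequality, the matrix that maps $\bX$ to the noiseless samples has squared Frobenius norm at most $\beta\Om\le8KLd$. We can therefore fix the last two indices so that the remaining $m\times K$ submatrix $\bA$ has mean squared column norm at most $8$. Suppose that two $N$-sparse unit vectors satisfy $\norm{\bA(\bx-\bx')}\le2/\kappa$. The midpoint of their images is then an admissible noisy observation of both, so $\norm{\bx-\bx'}\le2/5$. Lemma~\ref{lem:packing} applies and gives $50m\log(2+\kappa)\ge N\log(eK/N)$. Its proof gives the same bound with $\beta$ in place of $K$, because $v=\lfloor K/N\rfloor=\lfloor\beta/N\rfloor$ also satisfies $(2v)^3\ge e\beta/N$. Thus $50m\log(2+\kappa)\ge N\lambda_t$. Fixing the first and third indices instead gives $50m\log(2+\kappa)\ge S\lambda_f$. Adding the two bounds completes the proof.
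\end{proof}

\subsection{Method Comparison}

Table~\ref{tab:comparison} compares the guarantees obtained by applying different methods to the Gabor coefficients.

\begin{table}[ht]\centering
\begin{tabular}{l||l|l}
\textbf{Method}&\textbf{Number of samples}&\textbf{Recovery}\\\hline\hline
Separable mixing \cite{ME12}&$O(NS\lambda_t\lambda_f)$&polynomial\\\hline
Block sparsity \cite{EM09}, \cite{BCDH10}&$O(NS(\lambda_t+\lambda_f))$&polynomial\\\hline
Hierarchical sparsity \cite{RKFWE}&$O(NS\min(\lambda_t,\lambda_f)+\cH)$&polynomial\\\hline
Union of subspaces \cite{BD09}&$O(NS+\cH)$&exhaustive search\\\hline
Theorem~\ref{thm:main}&$(2+2\eta)\cD+O(N\lambda_t^{1+\eta}+S\lambda_f^{1+\eta})$&polynomial\\\hline
Theorem~\ref{thm:lower}&at least $\max\{(2-\eta)\cD,\,c\cH\}$&arbitrary
\end{tabular}
\caption{Samples for stable recovery of all signals, when $\eta$ and the accuracy are fixed and $W\Om_W$ is a large constant, so that $\cD$ is of order $NS$.}
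\label{tab:comparison}
\end{table}

The two logarithms in the first line are inherent in separable mixing. Suppose that a Kronecker product $\mathbf C\otimes\mathbf D$ of a time matrix and a frequency matrix satisfies the conclusion of Theorem~\ref{thm:discrete}. Normalize $\mathbf D$ to have mean squared column norm one, and fix one of its columns of norm at most one. Lemma~\ref{lem:packing} then applies to a constant multiple of $\mathbf C$. The same argument applies with the factors exchanged. The product therefore has at least $cNS\log(eK/N)\log(eL/S)$ rows.

\section{Related Work}\label{sec:related}

\subsection{Blind Sampling of Analog Signals}

The signal model, the use of compactly supported Gabor windows, and the modulate-and-integrate architecture all come from \cite{ME12}. Chen et al.\ \cite{Chen15} simplified the hardware by using exponential reproducing windows.

That unknown positions cost a factor of two is known for multiband signals \cite{MiEl09} and for general unions of subspaces \cite{LD08}. Our dimension count in Section~\ref{sec:lower} is the same argument. For the multiband model, Davenport and Wakin \cite{DW12} give order bounds using prolate dictionaries, and Lim and Franceschetti \cite{LF17} determine asymptotic measurement rates. Xiao and Wang \cite{XW26} approach twice the Landau rate by first locating the bands and then tuning dedicated channels to them. These works exploit sparsity in one domain. Theorem~\ref{thm:main} exploits both domains with waveforms fixed in advance, and it pays the factor of two only once.

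\subsection{Structured Sparse Recovery}

For block-sparse vectors, mixed norm minimization reaches the factor two when the blocks are long and the number of measurements approaches the ambient dimension \cite{SPH09}. Matrices with few nonzero rows and columns are called bisparse in \cite{FGJR}. The nested measurements of \cite{BR15}, \cite{FGJR} recover them at rank $r$ from $O(rs\log(en/s))$ measurements, which is $O(s^2\log(en/s))$ at full rank. Theorem~\ref{thm:discrete} uses designed measurements, so it does not settle the question in \cite{FGJR} about arbitrary RIP maps.

Several of our ingredients have precedents. Combining short optimal codes with a correction stage of small redundancy is the method of Alon, Edmonds and Luby \cite{AEL95} and of Guruswami and Indyk \cite{GI05}. Hashing is a standard tool in uniform sparse recovery \cite{GSTV07}. Compressing each column by its own matrix before mixing resembles the hierarchical operators of \cite{FGREW}. Appendix~\ref{app:second} uses iterative hard thresholding \cite{BD09b}, approximate projections \cite{HIS15}, \cite{FGJR}, and the usual splitting of a tail into sorted blocks \cite{C08}. What we add are the two-step assignment with its column and row scores, and the chain of levels that removes the failures of column sketches too short to satisfy the RIP.

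\section{Conclusions}

Short pulses of unknown shape, position and spectral support can be sampled with a leading term of twice their time-frequency area, and recovered in polynomial time with constant noise gain. This leading term cannot be lowered. Two issues remain. We do not know whether the factor $\min(N,S)^\eta$ in the position term can be removed while keeping efficient recovery and constant noise gain. Also, our constants, including the size of the search within a group, grow very quickly as $\eta$ decreases. The result identifies the sampling limit, and a practical design would need further work.

\appendices

\section{Proof of Proposition~\ref{prop:gabor}}\label{app:gabor}

By a unitary dilation we may assume $W=1/\xi$. Use the frame $\{M_lT_{\mu k}g\}$ with $\mu=1/(1+\xi)$. Choose a positive integer $R\le C\log^2(e/\epsilon_B)=CWB$ with $\sum_{s\ge R}\rho(s)\le\epsilon_B$. Retain the $K$ shifts whose support meets $[-\beta/2,\beta/2]$, and the modulations with $\abs l\le\Om/2+R$. Split the retained modulations into $L$ consecutive runs of length $d=\lceil\xi\Om_W\rceil+R$, padding the last run. These runs are the columns. Put
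\begin{align*}
N_1&=\min\big\{K,\ \lfloor(1+\xi)(1+2\xi)NW\rfloor\big\},\\
S_1&=\min\big\{L,\ \lfloor((1+6\xi)\Om_W+15R)S/d\rfloor\big\}.
\end{align*}
Then $\min(K,N)\le N_1\le CN$ and $\min(L,S)\le S_1\le CS$.

\emph{Part (i).} We have $K\le6\beta$, $L\le\Om/(\xi\Om_W)+4$ and $Ld\le2\Om+3R+2$. Together with $(1+\xi)(1+2\xi)(1+6\xi)\le1+41\xi$, these give all the stated bounds.

\emph{Part (ii).} The error is at most the norm of the omitted coefficients. Those with an omitted shift vanish. For those with $\abs l>\Om/2+R$, split $f$ into its spectral parts inside and outside $[-\Om/2,\Om/2]$. The first contributes at most $\rho(R)\norm f$ by Lemma~\ref{lem:leak}. The second contributes at most $\epsilon_\Om\norm f$ by tightness.

\emph{Part (iii).} One pulse meets at most $(W+1)/\mu+1\le(1+\xi)(1+2\xi)W$ shifted windows. Hence $\bZ(f)$ vanishes outside a set $I$ of $N_1$ rows.

Take a partition as in \eqref{eq:eps}. Write $f=\sum_{i\ge0}f_i$, where $\widehat f_i$ is the restriction of $\widehat f$ to $F_i$ for $i\ge1$, and $\widehat f_0$ is its restriction to $F_0\cup\{\abs\om>\Om/2\}$. Let $F_i^+$ be a union of $S$ closed intervals of length $\Om_W$ covering $F_i$. For $i=0$, add to it the set $\{\abs\om\ge\Om/2\}$.

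Let $J$ be the set of columns that contain a retained modulation at distance less than $R$ from $F_0^+$. Such modulations lie in $S$ intervals of length $\Om_W+2R$ and two intervals of length $2R$. An interval of length $x$ meets runs of total length at most $x+1+2(d-1)$. Therefore
\[
\abs Jd\le S\Om_W+(S+2)(4R+1+2\xi\Om_W)\le\big((1+6\xi)\Om_W+15R\big)S,
\]
so that $\abs J\le S_1$. Let $\bX$ be the restriction of $\bZ(f)$ to $I\times J\times[d]$. Then $\norm\bX\le\norm f$ and $\bE=\sum_i\bE_i$, where $\bE_i$ is the restriction of $\bZ(f_i)$ to $I\times J^c\times[d]$.

For an integer $s\ge0$, consider the modulations $l$ with $s\le\operatorname{dist}(l,F_i^+)<s+1$. If $s\ge1$, there are at most $CS$ of them. If $s=0$ and $i\ge1$, they meet at most $S((\Om_W+3)/d+2)\le CS$ columns. If $i=0$, only $s\ge R$ contributes to $\bE_0$. In every case the corresponding part of $\bE_i$ is a sum of at most $C$ disjointly supported members of $\Sigma(N_1,S_1)$. By Lemma~\ref{lem:leak}, its $*$-norm is at most $C\rho(s)\norm{f_i}$. Summation gives
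\[
\norm\bE_*\le C\sum_{s\ge R}\rho(s)\norm f+C\sum_{i\ge1}\norm{f_i}.
\]
The constant $C$ here does not depend on $R$. We may thus enlarge $R$ at the outset, keeping $R\le C\log^2(e/\epsilon_B)$, so that the first term is at most $\epsilon_B\norm f$. There are only finitely many possible sets $J$, so we may pass to the infimum over partitions.

\emph{Part (iv).} Split the index set into $\lceil K/N_1\rceil\lceil L/S_1\rceil\le C\beta\Om/\cD$ rectangles of size at most $N_1\times S_1$. Then apply the Cauchy--Schwarz inequality and $\norm{\bZ(h)}\le\norm h$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:first}}\label{app:first}

Constants in this appendix depend only on $\eta_1$ and $\gamma$. We take $c_0\le1/\ell$, so that $D\ge\ell$ and $G\le2D/\ell$.

\subsection{Properties of the Assignment}

A point \emph{collides} in a set, under a given map, if another point of the set has the same image. A group is \emph{overloaded} by a rectangle $\cR$ if $\pi_2$ sends more than $\ell'$ points of $\pi_1(\cR)$ to it. We claim that the following properties hold with probability at least $1-e^{-2H}$.
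\begin{itemize}
\item[(P1)] In each rectangle of size at most $3N\times3S$, at most $\gamma^2D$ entries collide under $\pi$.
\item[(P2)] In each set $[P]\times U$ with $\abs U\le3S$, at most $\gamma^2D$ points collide under $\pi_2$.
\item[(P3)] Each $N\times S$ rectangle overloads at most $\gamma^2D/Q$ groups.
\end{itemize}
We use the bounded differences inequality \cite{BLM13}. It states that a function of $v$ independent variables, which changes by at most one when one variable changes, exceeds its mean by more than $x$ with probability at most $e^{-2x^2/v}$.

Define the \emph{loss} of a map on a set as the size of the set minus the size of its image. The loss is monotone in the set, and is at most the number of pairs with equal images. The number of colliding points is at most twice the loss. The mean loss of $\pi_1$ on a rectangle as in (P1), and the mean loss of $\pi_2$ on a set as in (P2), are at most
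\[
\frac{3S(3Nd)^2}{2P}=\frac{27D}{2\Lambda}\qquad\text{and}\qquad
\frac{(3\Lambda D)^2}{2GQ}\le\frac{9D}{2\Lambda},
\]
respectively. Both are less than $0.14\gamma^2D$. Each loss depends on at most $CD$ independent variables, so it exceeds $\gamma^2D/4$ with probability at most $e^{-cD}$. The loss of $\pi$ on a rectangle with column set $U$ is at most the sum of these two losses. This gives (P1) and (P2) for a fixed set.

For (P3), fix $\cR$ and condition on $\pi_1$. The number of points sent to a given group is binomial with mean at most $\ell$. By Chernoff's bound, the group is overloaded with probability at most $e^{-\eta_1^2\ell/3}$. The mean number of overloaded groups is therefore at most $(2D/\ell)e^{-\eta_1^2\ell/3}\le\gamma^2D/(2Q)$. By bounded differences, their number exceeds $\gamma^2D/Q$ with probability at most $e^{-cD}$.

It suffices to consider sets of maximal size, and there are at most $e^{3H}$ of each kind. The claim follows by a union bound when $c_0$ is small enough.

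\subsection{Analysis of the Four Steps}

Let $\bX$ be supported in $\cR=I\times J\times[d]$, where $\abs I=N$ and $\abs J=S$.

\emph{Step 1.} Write $\by_\alpha=\bF\bw_\alpha+\bv_\alpha$. Each entry of $\bE$ affects one group through a unit vector, and $G\le D$. Hence
\[
\sum_\alpha\norm{\bv_\alpha}\le\norm\bE_1+\sqrt G\,\norm\bn\le\sqrt D\,\nu .
\]
If group $\alpha$ is not overloaded, then $\bw_\alpha$ is $\ell'$-sparse, and so $\norm{\widehat\bw_\alpha-\bw_\alpha}\le2\norm{\bv_\alpha}/\sigma$. Set
\[
\tau=\frac{2Q\nu}{\sigma\gamma^2\sqrt D},\qquad \cW=\{z:\abs{\widehat w_z-w_z}>\tau\}.
\]
At most $\gamma^2D/Q$ groups satisfy $2\norm{\bv_\alpha}/\sigma>\tau$. Together with (P3), this gives $\abs\cW\le2\gamma^2D$. Call a cell $z$ \emph{active} if $\abs{\widehat w_z}>\tau$. Every active cell lies in $\pi(\cR)\cup\cW$.

\emph{Step 2.} Suppose that there is a set $U$ of $S$ columns outside $J$ with scores above $\tau$. Then $\pi_2$ sends at least $\gamma D$ points of $[P]\times U$ to active cells. Since $\pi(\cR)\subseteq\pi_2([P]\times J)$, those that do not collide in $[P]\times(U\cup J)$ are sent injectively into $\cW$. By (P2) we get $\gamma D\le3\gamma^2D$, which contradicts $\gamma\le1/4$. Fewer than $2S$ columns therefore have scores above $\tau$, and all of them belong to $J'$.

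\emph{Step 3.} Suppose that there is a set $U$ of $N$ rows outside $I$ with scores above $\tau$. Then at least $\gamma D$ entries of $U\times J'\times[d]$ are sent to active cells. Those that do not collide in $(I\cup U)\times(J\cup J')\times[d]$ are sent injectively into $\cW$, and (P1) gives the same contradiction. Thus every row with score above $\tau$ belongs to $I'$.

\emph{Step 4.} Let $\cR'=I'\times J'\times[d]$ and $\cR''=(I\cup I')\times(J\cup J')\times[d]$. The array $\bX-\bX^0$ is supported in $\cR''$. Call $x\in\cR''$ \emph{regular} if it does not collide in $\cR''$ and $\pi(x)\notin\cW$. At most $3\gamma^2D\le\gamma D$ entries are not regular. A regular entry satisfies $w_{\pi(x)}=X_x$, and hence $\abs{\widehat w_{\pi(x)}-X_x}\le\tau$.

It follows that a regular entry with $\abs{X_x-X_x^0}>2\tau$ lies in $\cR\setminus\cR'$ and is sent to an active cell. These cells are distinct. A column in $J\setminus J'$ has score at most $\tau$, so it contains fewer than $\gamma Nd$ such entries. Likewise, a row in $I\setminus I'$ contains fewer than $\gamma Sd$ such entries with column in $J'$. Altogether there are at most $2\gamma D$ of them.

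Let $\bX^1$ consist of the entries of $\bX-\bX^0$ of magnitude above $2\tau$, and let $\bE^1$ consist of the others. We have shown that $\bX^1$ has at most $3\gamma D$ nonzero entries. Since $\cR''$ is covered by nine $N\times S$ rectangles, $\norm{\bE^1}_*\le18\tau\sqrt D\le C\nu$.

Finally, $\bF\widehat\bw_\alpha$ is an orthogonal projection of $\by_\alpha$. Hence $\norm{\widehat\bw_\alpha}\le\norm{\by_\alpha}/\sigma\le\sqrt D(\norm\bX+\nu)/\sigma$. As $\abs{\cR'}\le4D$, we conclude that $\norm{\bX^1}\le\norm\bX+\norm{\bX^0}\le CD(\norm\bX+\nu)$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:second}}\label{app:second}

Put
\[
q=\theta^3D,\qquad \delta=\frac1{1000(r+1)},\qquad \chi=3+\sqrt{3/\theta},\qquad \bar t_j=\lceil2/\delta^2\rceil t_j .
\]
Let $\Sigma'$ be the set of arrays in $\Sigma(2N,2S)$ with at most $2q$ nonzero entries. We call their supports \emph{admissible}. In this appendix $C$ depends on $r$ and $\theta$, while $C_r$ depends only on $r$.

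We use the following facts \cite{DS01}, \cite{BLM13}. Restrict a Gaussian matrix with $p$ rows to a fixed subspace of dimension $s$. With probability at least $1-2e^{-px^2/2}$, all its singular values lie within $\sqrt{s/p}+x$ of one, and its mean operator norm is at most $1+\sqrt{s/p}$. A $1$-Lipschitz function of independent $\mathcal N(0,1/p)$ variables has variance at most $1/p$, and exceeds its mean by more than $x$ with probability at most $e^{-px^2/2}$. We also use the elementary bound $e^{2\sqrt{sv}}$ for the number of subsets of size at most $s$ in a set of size $v$.

\subsection{Properties of the Gaussian Matrices}

Fix a level and drop the index $j$. Let $s=\min(2Nd,\lfloor2q/u\rfloor)$. From \eqref{eq:levels} we have
\begin{equation}\label{eq:params}
u\le S,\qquad u\le t\le3S,\qquad t/u\le2/\theta+6S^{1/r},\qquad t\sqrt{sNd}\le9\theta D .
\end{equation}
To check the last inequality, note that if $u\ge\theta S$, then $s\le2\theta^2Nd$. If $u<\theta S$, then $j\ge1$ and $\theta S>1$, so that $t\le6\theta S$. It follows from \eqref{eq:params} that
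\[
\binom Lu\le e^H,\qquad Nd/p\le3/\theta,\qquad tp\le C_r\big(\theta D+(\theta^{-1}+S^{1/r})H\big).
\]

Write $\bA_{l,I}$ for the restriction of $\bA_l$ to vectors supported in $I\times[d]$. A matrix $\bB$ is a \emph{$\delta$-isometry} on a subspace if $\abs{\inner{\bB\bv}{\bB\bw}-\inner\bv\bw}\le\delta\norm\bv\norm\bw$ for all $\bv,\bw$ in that subspace. We claim that the following properties hold at all levels with probability at least $1-e^{-2H}$.
\begin{itemize}
\item[(G1)] For each $I$ with $\abs I\le2N$, fewer than $u$ columns are \emph{bad}. Here $l$ is bad if $\frac12\norm\bx\le\norm{\bA_l\bx}\le\frac32\norm\bx$ fails for some $s$-sparse $\bx$ supported in $I\times[d]$.
\item[(G2)] For each $I$ with $\abs I\le N$ and each $U\subseteq[L]$ with $\abs U=u$, we have $\sum_{l\in U}\norm{\bA_{l,I}}^2\le\chi^2u$.
\item[(G3)] $\bB$ is a $\delta$-isometry on each subspace $\bA(\R^\Gamma)+\R^{p\times T}$, where $\Gamma$ is admissible and $T$ is a set of at most $3\bar t$ columns. Moreover, $\norm{\bB\bA\bZ}\le\chi\norm{\bA\bZ}$ for all $\bZ\in\Sigma(N,S)$.
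\item[(G4)] $\bG$ is a $\delta$-isometry on $\R^\Gamma$ for each set $\Gamma$ of at most $4q$ entries that meets at most $4N$ rows and $2S+\sum_j\bar t_j$ columns. Moreover, $\norm{\bG\bZ}\le\chi\norm\bZ$ for all $\bZ\in\Sigma(N,S)$.
\end{itemize}

For (G1), fix $I$ of size $\min(2N,K)$. There are at most $e^{2\sqrt{2sNd}}$ supports for $\bx$, and $s\le\sqrt{2sNd}$. By \eqref{eq:params}, $p\ge C_0\max(1,\sqrt{sNd}/9)$. For large $C_0$, each column is therefore bad with probability at most $e^{-p/64}$, independently of the others. A union bound over $I$ and over sets of $u$ columns bounds the failure probability by $e^{3H-pu/64}$.

For (G2), the quantity $(\sum_{l\in U}\norm{\bA_{l,I}}^2)^{1/2}$ is a $1$-Lipschitz function of the matrix entries. Its mean is at most $\sqrt u\,(2+\sqrt{Nd/p})\le\sqrt u\,(\chi-1)$. A union bound over $I$ and $U$ bounds the failure probability by $e^{H-pu/2}$.

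For (G3), condition on $\bA$. The subspaces in the first parts of (G3) and (G4) have dimension at most $C_r(q+tp)$. The logarithm of their number is at most $C_r(H+\sqrt{qD})\le C_r(H+\theta D)$. For large $C_1$, all singular values on all these subspaces lie within $\delta/3$ of one, except with probability $e^{-M/C_r}$. The second parts each concern at most $e^H$ subspaces of dimension at most $D\le M/\theta$, and fail with probability at most $2e^{H-M/2}$.

Since $pu\ge C_0H$ and $M\ge C_1H$, the claim follows when $C_0$ and then $C_1$ are large in terms of $r$. From now on we assume (G1)--(G4).

Averaging (G2) over $U$ gives $\sum_l\norm{\bA_l}_F^2\le\chi^2KLd$. By (G3), $\norm{\bB\bA}_F^2\le\chi^4KLd$, and by (G4), $\norm\bG_F^2\le\chi^2KLd$. This proves the bound on $\norm{\bPhi_2}_F$.

\subsection{Locating the Columns}

\begin{lemma}\label{lem:threshold}
Let $\mathcal F$ be a family of coordinate sets, and suppose that $\norm{(\bP-\bY)_\Gamma}\le\Delta$ for all $\Gamma\in\mathcal F$. If $\Gamma^*$ maximizes $\norm{\bP_\Gamma}$ over $\mathcal F$, then $\norm{\bY-\bP_{\Gamma^*}}\le2\norm{\bY_{\Gamma^c}}+3\Delta$ for all $\Gamma\in\mathcal F$.
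\end{lemma}

\begin{proof}
Maximality gives $\norm{\bP_{\Gamma\setminus\Gamma^*}}\le\norm{\bP_{\Gamma^*\setminus\Gamma}}$, and hence $\norm{\bY_{\Gamma\setminus\Gamma^*}}\le\norm{\bY_{\Gamma^c}}+2\Delta$. Combine this with $\norm{\bY-\bP_{\Gamma^*}}\le\Delta+\norm{\bY_{\Gamma\setminus\Gamma^*}}+\norm{\bY_{\Gamma^c}}$.
\end{proof}

\begin{lemma}\label{lem:level}
Let $\bX\in\Sigma'$. From $\by=\bB\bA(\bX+\bE)+\bn$ one can compute in polynomial time a set $\widehat J$ of at most $\bar t$ columns with the following property. There is a set $U$ of at most $3(u-1)$ columns such that, for every set $T$ of at most $t$ columns,
\[
\norm{\bX_{T\setminus(\widehat J\cup U)}}\le24\delta\norm\bX+C\nu .
\]
\end{lemma}

\begin{proof}
If $\bar t\ge L$, take $\widehat J=[L]$ and $U=\emptyset$. Assume now that $\bar t<L$.

We first show that $\bE$ acts as noise, apart from corrupting $u-1$ columns. Write $\bE=\sum_i\bE_i$ with $\bE_i\in\Sigma(N,S)$ and $\sum_i\norm{\bE_i}=\norm\bE_*$. Let $I_i$ be the row support of $\bE_i$, and let $U_i$ consist of the $u$ columns with the largest $\norm{\bA_{l,I_i}}$. By (G2), $\norm{\bA_{l,I_i}}\le\chi$ for $l\notin U_i$. Properties (G2) and (G3) give
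\[
\norm{\bA(\bE_i)_{U_i}}_{2,1}\le\chi\sqrt u\,\norm{\bE_i},\qquad
\norm{\bB\bA(\bE_i)_{U_i^c}}\le\chi^2\norm{\bE_i}.
\]
Thus $\bY'=\sum_i\bA(\bE_i)_{U_i}$ satisfies $\norm{\bY'}_{2,1}\le\chi\sqrt u\,\norm\bE_*$. Let $\bV$ consist of the $u-1$ largest columns of $\bY'$. Split the other columns, in decreasing order of norm, into batches of $u$. The first batch has norm at most $\norm{\bY'}_{2,1}/\sqrt u$. Each later batch has norm at most $u^{-1/2}$ times the $(2,1)$-norm of the preceding one. By (G3), $\norm{\bB(\bY'-\bV)}\le4\chi\norm\bE_*$. Consequently
\[
\by=\bB\bY+\bn',\qquad \bY=\bA\bX+\bV,\qquad \norm{\bn'}\le C\nu .
\]

Let $U$ consist of the nonzero columns of $\bV$, the columns that are bad for the row support of $\bX$, and the columns in which $\bX$ has more than $2q/u$ nonzero entries. Each of these three sets has at most $u-1$ members. For $l\notin U$ we have
\begin{equation}\label{eq:good}
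\tfrac12\norm{\bX_{\{l\}}}\le\norm{\bY_{\{l\}}}\le\tfrac32\norm{\bX_{\{l\}}} .
\end{equation}

We now run hard thresholding on the columns. Start from $\bY^0=0$, put $\bP^i=\bY^i+\bB^T(\by-\bB\bY^i)$, and let $\bY^{i+1}$ consist of the $\bar t$ largest columns of $\bP^i$. By (G3), every set $T$ of at most $\bar t$ columns satisfies
\[
\norm{(\bP^i-\bY)_T}\le\Delta_i:=\delta\norm{\bY-\bY^i}+2\norm{\bn'}.
\]
Since $\abs U\le3t\le\bar t/2$, Lemma~\ref{lem:threshold} with $\Gamma=U$ and \eqref{eq:good} give
\[
\norm{\bY-\bY^{i+1}}\le3\norm\bX+\tfrac12\norm{\bY-\bY^i}+6\norm{\bn'}.
\]
By (G2), $\norm\bY\le2\chi\sqrt u\,(\norm\bX+\nu)$. After $i=\lceil\log_2(2\chi\sqrt u)\rceil$ steps we therefore have $\norm{\bY-\bY^i}\le7\norm\bX+C\nu$, and so $\Delta_i\le7\delta\norm\bX+C\nu$.

Let $\widehat J$ consist of the $\bar t$ largest columns of this $\bP^i$. Each column of $\bP^i$ outside $\widehat J$ is no larger than any of the at least $\bar t/2$ columns in $\widehat J\setminus U$. For $\abs T\le t$ this implies
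\[
\norm{\bP^i_{T\setminus\widehat J}}\le\sqrt{2t/\bar t}\;\norm{\bP^i_{\widehat J\setminus U}}\le\delta\big(\tfrac32\norm\bX+\Delta_i\big).
\]
Using \eqref{eq:good} once more, we obtain
\[
\norm{\bX_{T\setminus(\widehat J\cup U)}}\le2\norm{\bP^i_{T\setminus\widehat J}}+2\Delta_i\le3\delta\norm\bX+3\Delta_i\le24\delta\norm\bX+C\nu .\qedhere
\]
\end{proof}

Let $\bX\in\Sigma'$. Apply Lemma~\ref{lem:level} at every level to obtain sets $\widehat J_j$ and $U_j$, and put $J'=\bigcup_j\widehat J_j$. The sets $U_j$ are used only in the analysis. Let $T_0$ be the column support of $\bX$, and let $T_j=U_{j-1}$ for $j\ge1$. Then $\abs{T_j}\le t_j$. Since $u_r=1$, the set $U_r$ is empty. Every column in $T_0\setminus J'$ therefore lies in $T_j\setminus(\widehat J_j\cup U_j)$, where $j$ is the first level at which it is not in $U_j$. Hence
\begin{equation}\label{eq:columns}
\norm{\bX-\bX_{J'}}\le24(r+1)\delta\norm\bX+C\nu .
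\end{equation}

\subsection{Estimating the Array}

Still for $\bX\in\Sigma'$, let $\bP$ be obtained by applying $\bG^T$ to the noisy samples of $\bG(\bX+\bE)$. Let $\mathcal F$ be the family of subsets of $[K]\times J'\times[d]$ that have at most $2q$ entries and meet at most $2N$ rows. By (G4), $\norm{\bG\bE}\le\chi\norm\bE_*$, and
\[
\norm{(\bP-\bX)_\Gamma}\le\delta\norm\bX+C\nu\qquad\text{for all }\Gamma\in\mathcal F .
\]
A maximizer $\Gamma^*$ of $\norm{\bP_\Gamma}$ over $\mathcal F$ can be found in polynomial time. Within one row, the best choice of a given number of entries is obtained by sorting. The rows are then combined by dynamic programming, with the numbers of rows and of entries used so far as the state.

The support of $\bX_{J'}$ belongs to $\mathcal F$. Lemma~\ref{lem:threshold} and \eqref{eq:columns} thus give
\begin{equation}\label{eq:contract}
\norm{\bX-\bP_{\Gamma^*}}\le\big(48(r+1)+3\big)\delta\norm\bX+C\nu\le\tfrac1{16}\norm\bX+C\nu .
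\end{equation}

Finally, let $\bX\in\Sigma(N,S)$ have at most $q$ nonzero entries. We construct estimates $\bX^{(i)}$ in the same class, starting from $\bX^{(0)}=0$. The residual $\bX-\bX^{(i)}$ lies in $\Sigma'$. Subtracting $\bPhi_2\bX^{(i)}$ from the data gives its samples, with the same $\bE$ and $\bn$. Properties (G1)--(G4) are uniform, so \eqref{eq:contract} applies to this residual. Adding the resulting estimate to $\bX^{(i)}$ gives an array $\overline\bX$ with
\[
\norm{\bX-\overline\bX}\le\tfrac1{16}\norm{\bX-\bX^{(i)}}+C\nu .
\]
To form $\bX^{(i+1)}$, keep the $N$ largest rows of $\overline\bX$, then the $S$ largest columns, and then the $\lfloor q\rfloor$ largest entries. Each of these operations is a nearest point projection onto a set containing $\bX$, so it at most doubles the distance to $\bX$. Therefore
\[
\norm{\bX-\bX^{(i+1)}}\le\tfrac12\norm{\bX-\bX^{(i)}}+C\nu ,
\]
and \eqref{eq:discrete} holds after $\lceil\log_2(1/\zeta)\rceil$ iterations. \hfill$\square$

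\end{document}
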